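\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{Finite Dynamic Games among Teams with Delayed Sharing:\\ Short Proofs of Existence and Sequential Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the dynamic games among teams of Tang, Tavafoghi, Subramanian, Nayyar and Teneketzis. The horizon and all spaces are finite, actions are public, each team has its own controlled Markov chain with independent noise, and teammates exchange their states after a delay $d\ge 1$. We give short proofs of the two main theorems about the associated game of coordinators. First, an equilibrium in Sufficient Private Information Based (SPIB) strategies always exists. Second, any solution of their backward dynamic program, if there is one, is an equilibrium in Compressed Information Based (CIB) strategies. Both proofs rest on one lemma, obtained by regrouping the factors in the probability of a play. It gives each team an unnormalized weight that depends only on that team's strategy and obeys a linear recursion. The first theorem follows by normalizing the weights of an ordinary equilibrium, and the second by a telescoping sum. The only outside result used is the existence of equilibria in finite games with perfect recall.
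\end{abstract}

\section{INTRODUCTION}

Competing groups of decision makers, such as vehicle fleets or radio networks, often have to act before their members can pool what they have seen. Each member then faces two kinds of uncertainty, one about the rival groups and one about her own teammates. Public actions carry information about both, and the record on which a decision may depend grows with time.

Tang et al.\ \cite{source} model this situation as a game among teams with delayed internal sharing, and ask how much of the record can be dropped at equilibrium. They represent each team by a coordinator and prove two general theorems. Their Theorem~1 says that an equilibrium exists in which each coordinator keeps only a fixed-length summary of her private information. Their Theorem~2 says that any solution of a certain dynamic program is an equilibrium in which the common information is compressed as well.

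The obstacle in the first theorem is that compressed strategies do not have perfect recall. The obstacle in the second is that a coordinator may deviate to a strategy that uses her whole history. In this paper we remove both obstacles with one elementary computation.

\subsection{Related Literature}

Coordinators, prescriptions and partially realized prescriptions come from decentralized control \cite{nmt11,nmt13}. Sequential decompositions of games with strategy-dependent common beliefs were developed in \cite{ouyang,vasal}. The model, the compressions and the theorems treated here are those of \cite{source}. There, both theorems are reached through a chain of lemmas on conditional beliefs and best responses, and existence needs a further fixed-point argument in perturbed games.

The closest work to ours is the journal version \cite{journal} of \cite{source} and its generalization \cite{tst}. In \cite{journal}, the authors add that compressing private information preserves equilibrium payoffs.\footnote{Our description of \cite{journal} follows \cite[Sec.~1.1]{tst}. Numbered references to \cite{source} are to the arXiv text.} In \cite{tst}, this is proved for any \emph{unilaterally sufficient information}, by switching the players one at a time to equivalent compressed strategies. This is the simplest earlier route to existence that we know. We keep its plan of compressing an ordinary equilibrium. For a single decision maker, that idea goes back to Derman and Strauch \cite{ds}.

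Our tools also have precedents. Writing the probability of a play as a product with one factor per player underlies the sequence form \cite{vs} and the independence of beliefs in games with observed actions \cite{ft}. Realization plans that absorb a player's own state transitions are used in \cite{orpa} for zero-sum stochastic games. The well-formed games of \cite{lanctot} merge histories whose continuations have proportional chance probabilities, and a similar proportionality drives our lemma. Leaving a belief unnormalized to make its update linear is a standard device in filtering \cite{zakai}.

\subsection{Contribution}

We work in the finite model of \cite{source}, with any number of teams and any delay $d\ge1$, and add no assumptions.
\begin{itemize}
\item We prove a product formula in which each team appears through a single weight (Lemma~\ref{lem:main}). It replaces all the belief and best-response lemmas behind the two theorems.
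\item We deduce that an SPIB equilibrium exists, and that every equilibrium payoff profile is attained by one (Theorem~\ref{thm:exist}).
\item We deduce from the same formula that every solution of the dynamic program is a CIB equilibrium (Theorem~\ref{thm:sd}).
\end{itemize}
The theorems are known; the contribution is the proof.

\subsection{Organization}

Section~\ref{sec:model} describes the game. Section~\ref{sec:private} states the lemma and the existence theorem, and Section~\ref{sec:common} states the sequential decomposition. Section~\ref{sec:disc} compares the argument with earlier ones, and Section~\ref{sec:concl} concludes. The Appendix contains the three proofs in full.

\subsection{Notation}

Random variables are upper case and their values lower case. Superscripts name teams or agents, $-i$ means all teams except $i$, and a symbol without a superscript collects all teams. We write $x_{a:b}=(x_a,\dots,x_b)$, and $\Delta(\varOmega)$ for the distributions on a finite set $\varOmega$. Empty products equal one. Sums range over all values of their arguments, including values of probability zero.

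\section{PROBLEM FORMULATION}\label{sec:model}

\subsection{System Model and Information Structure}

There are finitely many teams $i\in\mathcal I$, each with finitely many agents $(i,j)$, and the times are $t=1,\dots,T$. Team $i$ has a state $X_t^i=(X_t^{i,j})_j$, takes an action $U_t^i=(U_t^{i,j})_j$, and then emits a public observation $Y_t^i$:
\[
X_{t+1}^i=f_t^i(X_t^i,U_t,W_t^{i,X}),\qquad Y_t^i=\ell_t^i(X_t^i,U_t,W_t^{i,Y}).
\]

\begin{assump}\label{as}
All states, actions and observations take values in finite sets. The initial states $X_1^i$ and the noises $W_t^{i,X},W_t^{i,Y}$ are mutually independent.
\end{assump}

Assumption~\ref{as} holds throughout. Let $p_t^i(x_t^i|x_{t-1}^i,u_{t-1})$ and $q_t^i(y_t^i|x_t^i,u_t)$ be the transition and observation kernels. For $t\le0$ all sets are taken to be singletons, so $p_1^i$ is the law of $X_1^i$.

Everyone knows the \emph{common information} $H_t=(Y_{1:t-1},U_{1:t-1})$. The members of team $i$ also know $X_{1:t-d}^i$, where $d\ge1$ is the delay. The remaining states
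\[
Z_t^i=X_{t-d+1:t}^i
\]
form the team's \emph{hidden information}. Of these, agent $(i,j)$ sees only her own components $X_{t-d+1:t}^{i,j}$.

\subsection{Strategies and Reward Functions}

Both theorems concern the \emph{game of coordinators}. At time $t$, the coordinator of team $i$ chooses a \emph{prescription} $\Gamma_t^i=(\Gamma_t^{i,j})_j$, where $\Gamma_t^{i,j}$ is a function from values of $X_{t-d+1:t}^{i,j}$ to actions of agent $(i,j)$. Each agent applies her function, which we abbreviate as $U_t^i=\Gamma_t^i(Z_t^i)$. Other teams do not see the prescription.

A (behavioral coordination) \emph{strategy} $g^i$ gives the probabilities
\[
g_t^i(\gamma_t^i\,|\,h_t,x_{1:t-d}^i,\gamma_{1:t-1}^i),\qquad t=1,\dots,T.
\]
Different coordinators randomize independently. Given real-valued rewards $r_t^i$, the payoff of team $i$ is $J^i(g)=\E^g\big[\sum_{t=1}^T r_t^i(X_t,U_t)\big]$.

\subsection{Solution Concept}

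\begin{defn}[Coordinators' Nash Equilibrium]
A profile $g$ is a \emph{CNE} if $J^i(\tilde g^i,g^{-i})\le J^i(g)$ for every team $i$ and every strategy $\tilde g^i$.
\end{defn}

We use one published result, due to Nash \cite{nash} and Kuhn \cite{kuhn}: \emph{every finite extensive-form game with perfect recall has a Nash equilibrium in behavioral strategies.} The game of coordinators is finite, and each coordinator remembers all her observations and prescriptions. Hence a CNE exists, although its strategies may use the entire history.

\section{COMPRESSION OF PRIVATE INFORMATION}\label{sec:private}

\subsection{Sufficient Private Information}

\begin{defn}[SPI and SPIB Strategies]
For $t-d<\tau<t$, let $\Phi_{\tau,t}^{i,j}=\Gamma_\tau^{i,j}(X_{\tau-d+1:t-d}^{i,j},\,\cdot\,)$ be the prescription of time $\tau$ with the arguments known to the coordinator at time $t$ filled in. The \emph{sufficient private information} of coordinator $i$ is
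\[
S_t^i=\big(X_{t-d}^i,\ (\Phi_{\tau,t}^{i,j})_{j,\ t-d<\tau<t}\big).
\]
It takes values in a finite set $\mathcal S_t^i$, and $\mathcal S_1^i$ is a singleton. A strategy is \emph{SPIB} if it has the form $\rho_t^i(\gamma_t^i|h_t,s_t^i)$. An \emph{SPIB-CNE} is a CNE made of SPIB strategies; deviations remain unrestricted.
\end{defn}

We need two properties, both read off from the definition.
\begin{itemize}
\item[(S1)] For $t-d<\tau<t$, the action $\gamma_\tau^i(z_\tau^i)$ is a function of $(s_t^i,z_t^i)$. Its $j$-th component is $\phi_{\tau,t}^{i,j}(x_{t-d+1:\tau}^{i,j})$.
\item[(S2)] There is a fixed map with $s_{t+1}^i=\iota_t^i(s_t^i,z_t^i,\gamma_t^i)$. It records $x_{t-d+1}^i$, the first entry of $z_t^i$. For $t-d+1<\tau\le t$, it inserts $x_{t-d+1}^{i,j}$ as the first argument of $\phi_{\tau,t}^{i,j}$, or of $\gamma_t^{i,j}$ when $\tau=t$.
\end{itemize}

\subsection{A Preliminary Result}

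Along a given play, write $p_\tau^i$ and $g_\tau^i$ for the values of these kernels, and put
\[
o_\tau^i=q_\tau^i(y_\tau^i|x_\tau^i,u_\tau)\,\one\{u_\tau^i=\gamma_\tau^i(z_\tau^i)\},\qquad
L_t^i=\prod_{\tau=t-d+1}^{t}p_\tau^i\prod_{\tau=t-d+1}^{t-1}o_\tau^i .
\]
Factors with $\tau\le0$ equal one. By (S1), $L_t^i$ is a function of $z_t^i$, $s_t^i$ and the recent public data $(y_{t-d+1:t-1},u_{t-d:t-1})$. We write it as $L_t^i(z|h,s)$ and normalize it to a distribution $P_t^i(\cdot|h,s)$, so that
\begin{equation}\label{eq:P}
L_t^i(z|h,s)=P_t^i(z|h,s)\sum_{z'}L_t^i(z'|h,s).
\end{equation}
If the sum is zero, $P_t^i$ may be any distribution chosen from the same data, and \eqref{eq:P} still holds. This is the belief function given by the formula in \cite[App.~D]{source}.

The factor $o_t^i$ is a function of $(y_t,u_t,z_t^i,\gamma_t^i)$, so we may also define
\begin{equation}\label{eq:K}
K_t^i(s'|h,y,u,s,\gamma)=\sum_z P_t^i(z|h,s)\,o_t^i(y,u,z,\gamma)\,\one\{s'=\iota_t^i(s,z,\gamma)\}.
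\end{equation}
Neither $P_t^i$ nor $K_t^i$ involves any strategy.

\begin{lemma}[Product Formula]\label{lem:main}
Each strategy $g^i$ determines, on its own, nonnegative \emph{weights} $M_t^i(h,s,\gamma)$, $1\le t\le T$, with the following properties. Write $N_t^i(h,s)=\sum_\gamma M_t^i(h,s,\gamma)$.
\begin{itemize}
\item[(a)] Under every profile $g$,
\[
\Pr^g(h_t,s_t,z_t,\gamma_t)=\prod_{i\in\mathcal I}M_t^i(h_t,s_t^i,\gamma_t^i)\,P_t^i(z_t^i|h_t,s_t^i).
\]
\item[(b)] $N_1^i=1$, and for $t<T$,
\[
N_{t+1}^i\big((h,y,u),s'\big)=\sum_{s,\gamma}M_t^i(h,s,\gamma)\,K_t^i(s'|h,y,u,s,\gamma).
\]
\item[(c)] If $g^i$ is an SPIB strategy $\rho^i$, then $M_t^i(h,s,\gamma)=N_t^i(h,s)\,\rho_t^i(\gamma|h,s)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

\subsection{Existence of Equilibria in SPIB Strategies}

Part (a) says that payoffs depend on strategies only through their weights. Parts (b) and (c) show that the weights of any strategy are reproduced by the SPIB strategy $M_t^i/N_t^i$.

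\begin{thm}\label{thm:exist}
Under Assumption~\ref{as}, the game of coordinators has an SPIB-CNE. Moreover, for every CNE there is an SPIB-CNE that gives each team the same payoff.
\end{thm}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

\section{COMPRESSION OF COMMON INFORMATION AND SEQUENTIAL DECOMPOSITION}\label{sec:common}

\subsection{CIB Strategies and Consistency}

Let $\mathcal B_t$ be the set of tuples $b_t=\big((\pi_t^k)_{k\in\mathcal I},y_{t-d+1:t-1},u_{t-d:t-1}\big)$ with $\pi_t^k\in\Delta(\mathcal S_t^k)$. The set $\mathcal B_1$ is a singleton. Since $P_t^k$ and $K_t^k$ use only the recent public data, we may write $b$ in place of $h$ in their arguments.

\begin{defn}[CIB Strategy]
A \emph{belief generation system} $\psi$ consists of maps $\psi_t^k(b_t,y_t,u_t)\in\Delta(\mathcal S_{t+1}^k)$. It makes $b_t$ a function of $h_t$ through
\begin{equation}\label{eq:b}
b_{t+1}=\big((\psi_t^k(b_t,y_t,u_t))_{k\in\mathcal I},\ y_{t-d+2:t},\ u_{t-d+1:t}\big).
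\end{equation}
A \emph{CIB strategy} $(\lambda^i,\psi)$ is the SPIB strategy $\rho_t^i(\gamma|h_t,s)=\lambda_t^i(\gamma|b_t,s)$, where $\lambda_t^i(\cdot|b,s)$ is a distribution on prescriptions for each $(b,s)\in\mathcal B_t\times\mathcal S_t^i$.
\end{defn}

\begin{defn}[Consistency]
Given $b\in\mathcal B_t$ with beliefs $(\pi^k)_k$, and given $(y,u)$, let
\[
\Upsilon_t^k(s')=\sum_{s,\gamma}\pi^k(s)\,\lambda_t^k(\gamma|b,s)\,K_t^k(s'|b,y,u,s,\gamma).
\]
The map $\psi_t^k$ is \emph{consistent} with $\lambda_t^k$ if, for all $b,y,u,s'$,
\begin{equation}\label{eq:cons}
\Upsilon_t^k(s')=\psi_t^k(b,y,u)(s')\sum_{s''}\Upsilon_t^k(s'').
\end{equation}
A \emph{CIB-CNE} is a CNE $(\lambda^i,\psi)_{i\in\mathcal I}$ with a common $\psi$ in which every $\psi_t^k$ is consistent with $\lambda_t^k$.
\end{defn}

Equation \eqref{eq:cons} is the Bayes rule of \cite[Def.~12]{source} with its denominator cleared. It imposes nothing when the denominator is zero.

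\subsection{Sequential Decomposition}

\begin{defn}[Stage Payoff]\label{def:stage}
Fix $\lambda_t$, $\psi_t$, a function $V_{t+1}^i:\mathcal B_{t+1}\times\mathcal S_{t+1}^i\to\mathbb R$, and $(b,s^i,\gamma^i)$. Draw $(s^{-i},\gamma^{-i},z)$ from the distribution
\begin{equation}\label{eq:beta}
\beta_t^i(s^{-i},\gamma^{-i},z|b,s^i)=P_t^i(z^i|b,s^i)\prod_{k\ne i}\pi^k(s^k)\,\lambda_t^k(\gamma^k|b,s^k)\,P_t^k(z^k|b,s^k).
\end{equation}
For each $k$, let $x^k$ be the last entry of $z^k$ and let $u^k=\gamma^k(z^k)$. Draw the $y^k$ independently from $q_t^k(\cdot|x^k,u)$, and obtain $b'$ from $(b,y,u)$ by \eqref{eq:b}. Then $Q_t^i(b,s^i,\gamma^i)$ is the expected value of
\[
r_t^i(x,u)+V_{t+1}^i\big(b',\iota_t^i(s^i,z^i,\gamma^i)\big).
\]
\end{defn}

\begin{thm}[Sequential Decomposition]\label{thm:sd}
Let Assumption~\ref{as} hold. Suppose that $(\lambda,\psi,V)$ satisfies $V_{T+1}^i=0$ for all $i$, and that for all $i$ and $1\le t\le T$ the map $\psi_t^i$ is consistent with $\lambda_t^i$ and
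\begin{equation}\label{eq:dp}
V_t^i(b,s)=\sum_\gamma\lambda_t^i(\gamma|b,s)\,Q_t^i(b,s,\gamma)=\max_\gamma Q_t^i(b,s,\gamma)\qquad\forall (b,s)\in\mathcal B_t\times\mathcal S_t^i .
\end{equation}
Then $(\lambda^i,\psi)_{i\in\mathcal I}$ is a CIB-CNE.
\end{thm}
\begin{proof}
See Appendix~\ref{app:sd}.
\end{proof}

\begin{remark}
This is the dynamic program of \cite[Thm.~2]{source}. Our $Q_t^i$ is the interim expected utility in the stage game of \cite[Def.~13]{source}. The first equality in \eqref{eq:dp} is the DP operator of \cite[Def.~15]{source}, and the second is the interim Bayesian Nash condition of \cite[Def.~14]{source}.
\end{remark}

\section{DISCUSSION}\label{sec:disc}

\subsection{Comparison with Earlier Proofs}

The existence proof in \cite{source} first establishes conditional independence across teams (Lemma~3 there), a formula for the belief on hidden information (Lemma~5), and a best-response reduction (Lemma~6). It then perturbs the strategy sets, proves that Bellman values are continuous, applies the theorems of Berge and Kakutani, and removes the perturbation. The proof of the decomposition uses, in addition, the correctness of the generated beliefs (Lemma~7), the closedness of CIB strategies (Lemma~8), and Markov decision theory.

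The route through \cite{tst} avoids the perturbation. It requires one to verify a factorization of conditional distributions for this model \cite[Def.~5]{tst}, and then to prove a general replacement theorem \cite[Thm.~2]{tst}. That route does not give the sequential decomposition.

The saving here comes from not conditioning on histories. A conditional probability involves the strategies of all teams and is undefined at histories of probability zero. One must therefore show which strategies cancel from it, and keep track of where it is defined. The weight $M_t^i$ contains only $g^i$ by construction and is defined everywhere. As a result, the lemma needs no induction, and the compressed strategy is an explicit ratio. The same weights give the second theorem, because their recursion is the numerator of Bayes' rule.

\subsection{Scope of the Results}

The weights depend on the whole of $h_t$, so the proof of Theorem~\ref{thm:exist} does not compress common information. This is unavoidable for the compression $b_t$, since \cite[Prop.~1]{source} exhibits a game with no CIB-CNE. Accordingly, Theorem~\ref{thm:sd} does not assert that the dynamic program is solvable. We do not revisit that example, or the special classes and refinements studied in \cite{source}.

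\section{CONCLUSION AND FUTURE WORK}\label{sec:concl}

For finite games among teams with public actions, independent noises and delayed sharing, one product formula gives both the existence of SPIB equilibria and the validity of the sequential decomposition. The formula relies on public actions and on independence across teams. It would be interesting to know what replaces it when either is dropped.

\appendix

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lem}

Fix $t$ and $h_t$. Call $(x_{1:t}^i,\gamma_{1:t}^i)$ a \emph{trajectory} of team $i$, and give it the mass
\[
A_t^i=\prod_{\tau=1}^{t}p_\tau^i\,g_\tau^i\ \prod_{\tau=1}^{t-1}o_\tau^i .
\]
This number involves no other team's trajectory or strategy. In each period the states are drawn, then the prescriptions, and then the actions and observations are produced. The draws are independent across teams, so the chain rule gives
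\begin{equation}\label{eq:chain}
\Pr^g(h_t,x_{1:t},\gamma_{1:t})=\prod_{i\in\mathcal I}A_t^i .
\end{equation}
Define $M_t^i(h_t,s,\gamma)$ to be the total mass of the trajectories with $s_t^i=s$ and $\gamma_t^i=\gamma$.

Split the mass at time $t-d$:
\[
A_t^i=\Big(\prod_{\tau=1}^{t}g_\tau^i\prod_{\tau=1}^{t-d}p_\tau^i\,o_\tau^i\Big)\,L_t^i(z_t^i|h_t,s_t^i).
\]
The bracket and $s_t^i$ are functions of $(x_{1:t-d}^i,\gamma_{1:t}^i)$, so they do not involve $z_t^i$. The trajectories with $(s_t^i,z_t^i,\gamma_t^i)=(s,z,\gamma)$ therefore have total mass $C\,L_t^i(z|h_t,s)$, where $C$ does not depend on $z$. Summing over $z$ gives $M_t^i(h_t,s,\gamma)=C\sum_zL_t^i(z|h_t,s)$. By \eqref{eq:P},
\begin{equation}\label{eq:key}
\sum_{\text{trajectories with }(s_t^i,z_t^i,\gamma_t^i)=(s,z,\gamma)}A_t^i\;=\;M_t^i(h_t,s,\gamma)\,P_t^i(z|h_t,s).
\end{equation}

\textbf{(a)} Sum \eqref{eq:chain} over each team's trajectories separately, and apply \eqref{eq:key}.

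\textbf{(b)} We have $N_1^i=\sum_{x_1^i,\gamma_1^i}p_1^i\,g_1^i=1$. Next, $N_{t+1}^i(h_{t+1},s')$ is the sum of
\[
A_{t+1}^i=A_t^i\,o_t^i\,p_{t+1}^i\,g_{t+1}^i
\]
over the trajectories with $s_{t+1}^i=s'$. By (S2), this constraint reads $\iota_t^i(s_t^i,z_t^i,\gamma_t^i)=s'$ and involves neither $\gamma_{t+1}^i$ nor $x_{t+1}^i$. Summing over these two variables removes the last two factors. Group the remaining terms by $(s_t^i,z_t^i,\gamma_t^i)$, and apply \eqref{eq:key} and \eqref{eq:K}.

\textbf{(c)} Every term of $M_t^i(h_t,s,\gamma)$ contains the factor $g_t^i=\rho_t^i(\gamma|h_t,s)$. Neither the other factors nor $s_t^i$ involve $\gamma_t^i$. So $M_t^i(h_t,s,\gamma)=D\,\rho_t^i(\gamma|h_t,s)$ with $D$ independent of $\gamma$. Summing over $\gamma$ gives $D=N_t^i(h_t,s)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

Let $g$ be any CNE, and let $M^i$ be the weights of $g^i$. One exists by the Nash--Kuhn theorem. For each $i$, define
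\[
\rho_t^i(\gamma|h,s)=M_t^i(h,s,\gamma)/N_t^i(h,s),
\]
using the uniform distribution when $N_t^i(h,s)=0$. Since the weights are nonnegative, $M_t^i=N_t^i\rho_t^i$ in both cases.

Let $\hat M^i,\hat N^i$ be the weights of $\rho^i$ and their sums. By (b), $\hat N_1^i=N_1^i$. If $\hat N_t^i=N_t^i$, then (c) gives $\hat M_t^i=N_t^i\rho_t^i=M_t^i$, and for $t<T$, (b) gives $\hat N_{t+1}^i=N_{t+1}^i$. Hence $\rho^i$ and $g^i$ have the same weights.

The pair $(X_t,U_t)$ is a function of $(Z_t,\Gamma_t)$. By (a), profiles with the same weights thus have the same payoffs. For every $i$ and every strategy $\tilde g^i$, it follows that
\[
J^i(\tilde g^i,\rho^{-i})=J^i(\tilde g^i,g^{-i})\le J^i(g)=J^i(\rho).
\]
So $\rho$ is an SPIB-CNE with the payoffs of $g$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sd}}\label{app:sd}

Fix $i$. Let every $k\ne i$ play $(\lambda^k,\psi)$, and let coordinator $i$ play an arbitrary strategy $g^i$. Below, $b_t$ and its beliefs $\pi_t^k$ are generated from $h_t$ by \eqref{eq:b}.

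\textbf{Step 1:} For $k\ne i$ and every $h_t$, there is a number $c_t^k(h_t)\ge0$ with
\[
N_t^k(h_t,\cdot)=c_t^k(h_t)\,\pi_t^k(\cdot).
\]
This holds at $t=1$ with $c_1^k=1$. If it holds at $t<T$, then (c), (b) and \eqref{eq:cons} give
\[
N_{t+1}^k(h_{t+1},s')=c_t^k(h_t)\,\Upsilon_t^k(s')=\Big(c_t^k(h_t)\sum_{s''}\Upsilon_t^k(s'')\Big)\pi_{t+1}^k(s'),
\]
which is the claim at $t+1$.

\textbf{Step 2:} By (a), (c), Step 1 and \eqref{eq:beta},
\[
\Pr(h_t,s_t,z_t,\gamma_t)=\Big(M_t^i(h_t,s_t^i,\gamma_t^i)\prod_{k\ne i}c_t^k(h_t)\Big)\,\beta_t^i(s_t^{-i},\gamma_t^{-i},z_t|b_t,s_t^i).
\]
Since $\beta_t^i$ sums to one, the bracket equals $\Pr(h_t,s_t^i,\gamma_t^i)$. Given $(h_t,s_t,z_t,\gamma_t)$, the actions are determined and the $Y_t^k$ are independent with laws $q_t^k$. So period $t$ unfolds exactly as in Definition~\ref{def:stage}, and
\[
\E\big[r_t^i(X_t,U_t)+V_{t+1}^i(B_{t+1},S_{t+1}^i)\big]=\E\big[Q_t^i(B_t,S_t^i,\Gamma_t^i)\big]\le\E\big[V_t^i(B_t,S_t^i)\big].
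\]
The inequality follows from \eqref{eq:dp}, which also makes it an equality when $g^i$ is $(\lambda^i,\psi)$.

Add these inequalities over $t=1,\dots,T$ and use $V_{T+1}^i=0$. The payoff of $g^i$ is at most the constant $V_1^i(b_1,s_1^i)$, and $(\lambda^i,\psi)$ attains this value. Thus the profile is a CNE. Its belief generation system is common and consistent by hypothesis, so it is a CIB-CNE. \hfill$\square$

\end{document}
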